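# Tight Limits of Momentum Scheduling for Normalized Stochastic Heavy Ball using Bounded Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence bounds for momentum methods contain a noise term that is usually removed by decaying the learning rate or increasing the batch size. Imaizumi and Iiduka (2025) conclude from such upper bounds that one of the two is required. This leaves open whether a better momentum schedule could remove the term. We answer this question, in the dimension-free worst case, for normalized stochastic heavy ball with arbitrary momentum weights.

If the ratio of learning rate to batch size stays bounded away from zero, every fixed momentum schedule has a permanent noise floor. A schedule designed for the number of steps $K$ can pass below the floor, but only logarithmically. With learning rate $\alpha$ and batch sizes at most $b$, the optimal squared gradient norm has the order

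$$\min\left\{\frac{\Delta}{\alpha K}+\frac{\alpha L\sigma^2}{b},\ \frac{L\Delta}{\log(1+\alpha LK)}\right\},$$

where $L$, $\Delta$ and $\sigma^2$ bound the smoothness, initial gap and variance. For bounded losses, a single cyclic schedule converges with a constant learning rate and batch size, at the optimal rate $1/\log K$.

**Keywords:** nonconvex optimization; lower bound; batch size; momentum schedule; stochastic heavy ball; noise floor

## 1 Introduction

Stochastic gradient descent (SGD) is often run with a moving average of stochastic gradients in place of the latest one. This method is normalized stochastic heavy ball (NSHB) (Gupal and Bazhenov, 1972). It is the case $\gamma_k=1$ of quasi-hyperbolic momentum (QHM) (Ma and Yarats, 2019). It has three schedules: the learning rate $\alpha_k$, the batch size $b_k$, and the momentum weight $\beta_k$.

The roles of the first two are well studied. Liu et al. (2020) proved convergence up to a noise term for constant parameters. Smith et al. (2018) proposed increasing the batch size in place of decaying the learning rate, and Kondo and Iiduka (2026) analyzed both schedules for constant momentum.

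Imaizumi and Iiduka (2025) also let the momentum weights vary. With a constant learning rate and step-decay weights, they bound $\min_{k<K}\mathbb E\|\nabla f(x_k)\|^2$ by $\mathcal O(1/K+\sigma^2/b)$ for a constant batch size, and by $\mathcal O(1/K)$ for an exponentially increasing one. They conclude that convergence requires a decaying learning rate or an increasing batch size. Their theorems, however, give only sufficient conditions, and the momentum schedule remains a possible third route.

Earlier negative results do not close this route. Gitman et al. (2019) showed that constant momentum leaves the stationary covariance on quadratics unchanged to first order. Yuan et al. (2016), Wang et al. (2023), and Everett and Paquette (2026) reached related conclusions in small-learning-rate or high-dimensional limits. Dereich et al. (2024) proved non-convergence under non-vanishing learning rates for methods such as Adam with fixed momentum parameters. On $f(x)=Lx^2/2$ with additive noise, the newest sample alone gives $\mathbb E|f'(x_{k+1})|^2\ge L^2\alpha_k^2(1-\beta_k)^2\sigma^2/b_k$, but this bound vanishes as $\beta_k\to1$.

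The closest lower bound is that of Drori and Shamir (2020) for SGD. We borrow their idea of sending each noise vector in a new direction, along which the loss rises to a plateau. With arbitrary momentum, a noise vector can act over arbitrarily many steps, and the fixed gradient direction in their construction builds up velocity. Both parts of their construction therefore have to change. Ma and Zhang (2026) treat arbitrary heavy-ball schedules for a different problem, the last iterate in deterministic convex optimization.

### 1.1 Contribution

We study NSHB with any predetermined weights $\beta_k\in[0,1)$. They may oscillate, approach one, and depend on the horizon.

- We prove a lower bound for every learning rate, batch size, and momentum schedule with $\alpha_k\le 2/L$ (Theorem 1).

The bound holds for every realization of the mini-batches. The hard instances meet the conditions on the loss and sampling used by Imaizumi and Iiduka, including bounded gradients. For a nonincreasing ratio $\alpha_k/b_k$, the condition $\alpha_k/b_k\to0$ is therefore necessary for dimension-free convergence (Corollary 1).

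- We give momentum schedules that pass below the noise floor with a constant learning rate and batch size (Theorem 2).

One schedule needs the horizon, and the other needs a bounded loss. Thus the claim of necessity is false without qualification.

- We determine the optimal rate over all momentum schedules, up to absolute constants (Corollary 2).

For constant $\alpha$ and $b$, the best worst-case squared gradient norm behaves as follows when $K\to\infty$.

| Loss | One schedule for all $K$ | Schedule chosen for $K$ |
|---|---|---|
| Bounded below | $\Theta(1)$ | $\Theta(1/\log K)$ |
| Bounded | $\Theta(1/\log K)$ | $\Theta(1/\log K)$ |

## 2 Preliminaries

### 2.1 Notation

We write $\mathbb N_0=\{0,1,\dots\}$, $[n]=\{1,\dots,n\}$, and $[i:j]=\{i,\dots,j\}$. The parameter space is $\mathbb R^d$, or the Hilbert space $\ell^2$ where stated. Empty products equal one. The symbols $c$ and $C$ denote positive absolute constants, and $C$ may change from line to line. We write $A\asymp B$ if $A/B$ lies between two positive absolute constants.

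### 2.2 Conditions and Algorithm

Fix $L,\Delta,\sigma>0$ and $G\ge\sigma$. An *instance* consists of an initial point $x_0$ and differentiable losses $f_1,\dots,f_n$ with mean $f$, subject to the following conditions.

**(C1)** $\nabla f$ is $L$-Lipschitz, and $f(x_0)-f_\star\le\Delta$, where $f_\star=\inf f$.

**(C2)** $\frac1n\sum_{i}\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

**(C3)** $\nabla f_{B_k}$ is the mean of $\nabla f_i$ over $b_k$ indices drawn uniformly from $[n]$, independently of each other and of the past.

**Algorithm 1 (Mini-batch NSHB).** Take deterministic schedules $\alpha_k>0$, $b_k\in\mathbb N$, and $\beta_k\in[0,1)$. Set $d_{-1}=0$ and, for $k\in\mathbb N_0$,

$$d_k=\beta_kd_{k-1}+(1-\beta_k)\nabla f_{B_k}(x_k),\qquad x_{k+1}=x_k-\alpha_kd_k .$$

For $\beta_k\equiv0$ and $\alpha_k\le1/L$, summing the descent lemma gives the standard SGD estimate (Ghadimi and Lan, 2013), which is also valid on $\ell^2$:

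$$\sum_{k<K}\alpha_k\,\mathbb E\|\nabla f(x_k)\|^2\le2\Delta+L\sigma^2\sum_{k<K}\frac{\alpha_k^2}{b_k}.\tag{1}$$

### 2.3 Momentum Weight Schedulers

The upper bounds use two schedulers. For a constant learning rate $\alpha\le1/L$, put $\tau=1/(\alpha L)\ge1$. The first is

$$\text{[Horizon Beta]}\qquad \beta_k=1-\frac{\tau}{4(K-1-k+\tau)^2},\qquad k\in[0:K-1].\tag{2}$$

The second, [Cyclic Beta], consists of cycles $m=0,1,\dots$. Let $\beta^{(m)}$ be the first weight in (2) for $K=2^m$. Cycle $m$ holds the weight $\beta^{(m)}$ for $\lceil(1-\beta^{(m)})^{-2}\rceil$ steps and then uses the $2^m$ weights in (2). The buffer $d_k$ is never reset.

## 3 Asymptotic and Non-Asymptotic Limits of Momentum Scheduling

The lower bounds hold even under the following additional assumption, which the upper bounds do not need.

**Assumption 1 (Bounded gradients).** $\|\nabla f_i(x)\|\le G$ for all $i$ and $x$.

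For given schedules, define

$$\mathcal E_K=\sup\ \min_{k\in[0:K-1]}\mathbb E\|\nabla f(x_k)\|^2,$$

where the supremum is over all finite-dimensional instances that satisfy Assumption 1.

**Theorem 1 (Lower bound of the squared norm of the full gradient under arbitrary momentum).** There is an absolute constant $c>0$ such that the following statements hold for all schedules with $\alpha_k\le2/L$. Each instance below satisfies $\|\nabla f_i\|\le\sigma$ everywhere, and each bound holds for every realization of the mini-batches.

(i) [Convergence Rate] For every $K\in\mathbb N$, there is a finite-dimensional instance with $\sup f-\inf f\le\Delta$ and

$$\min_{k\in[0:K-1]}\|\nabla f(x_k)\|^2\ge c\min\left\{L\sigma^2\min_{k<K}\frac{\alpha_k}{b_k},\ \frac{L\Delta}{\log\left(2+L\sum_{k<K}\alpha_k\right)}\right\}.$$

(ii) [Non-convergence] If $\rho=\inf_k\alpha_k/b_k>0$, there is an instance on $\ell^2$ with

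$$\inf_{k\in\mathbb N_0}\|\nabla f(x_k)\|^2\ge c\min\left\{L\sigma^2\rho,\ \frac{L\Delta}{\log\left(2/(1-\beta_0)\right)}\right\}.$$

The same quantity is a lower bound on $\mathcal E_K$ for every $K$.

Only the first momentum weight appears in (ii). In particular, if the buffer starts from the first mini-batch gradient ($\beta_0=0$), the floor persists even when the later weights are chosen with knowledge of $K$.

**Corollary 1 (Necessary and sufficient condition for convergence).** Suppose that $\alpha_k\le1/L$, $\sum_k\alpha_k=\infty$, and $\alpha_k/b_k$ is nonincreasing. The following are equivalent.

- (a) Some momentum schedule gives $\mathcal E_K\to0$.
- (b) Some momentum schedule gives $\liminf_k\mathbb E\|\nabla f(x_k)\|=0$ on every instance on $\ell^2$ that satisfies Assumption 1.
- (c) $\alpha_k/b_k\to0$.

The next theorem shows that the logarithms in Theorem 1 cannot be removed. It also shows that the loss in Theorem 1(ii) cannot in general be bounded.

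**Theorem 2 (Upper bound using a constant learning rate and batch size).** Suppose that (C1)–(C3) hold, $\alpha_k=\alpha\le1/L$, and $b_k=b$.

(i) [Convergence Rate] With [Horizon Beta],

$$\min_{k\in[0:K-1]}\mathbb E\|\nabla f(x_k)\|^2\le\frac{L(16\Delta+2\alpha\sigma^2/b)}{\log(1+\alpha LK)}.$$

(ii) [Convergence] If $\sup f-\inf f\le\Delta$, each cycle $m$ of [Cyclic Beta] contains a step $k$ with

$$\mathbb E\|\nabla f(x_k)\|^2\le\frac{18L(\Delta+\alpha\sigma^2/b)}{\log(1+\alpha L2^m)}.$$

Consequently, $\min_{k<K}\mathbb E\|\nabla f(x_k)\|^2=\mathcal O(1/\log K)$ and $\liminf_k\mathbb E\|\nabla f(x_k)\|=0$.

**Corollary 2 (Optimal rate under a bounded batch size).** Let $\alpha_k=\alpha\le1/L$, $\alpha LK\ge1$, $\alpha\sigma^2/b\le\Delta$, and $G^2\ge L\Delta$. Taking the infimum over all momentum schedules and all batch sizes $b_k\le b$, we have

$$\inf\mathcal E_K\asymp\min\left\{\frac{\Delta}{\alpha K}+\frac{\alpha L\sigma^2}{b},\ \frac{L\Delta}{\log(1+\alpha LK)}\right\}.$$

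The condition $\alpha\sigma^2/b\le\Delta$ ensures that the noise term is smaller than the trivial bound $\|\nabla f(x_0)\|^2\le2L\Delta$.

In this setting, the cost of guaranteeing $\mathcal E_K\le\epsilon^2$ changes abruptly at the noise term.

- If $\epsilon^2\ge2\alpha L\sigma^2/b$, then $K\ge4\Delta/(\alpha\epsilon^2)$ suffices, by (1).
- If $\epsilon^2<c\,\alpha L\sigma^2/b$, every momentum schedule needs $2+\alpha LK\ge\exp(cL\Delta/\epsilon^2)$. Conversely, $\alpha LK\ge\exp(18L\Delta/\epsilon^2)$ suffices for [Horizon Beta].

Thus, for NSHB, the $\mathcal O(1/K+\sigma^2/b)$ bound of Imaizumi and Iiduka is optimal in order until exponentially long horizons. Beyond them it can be improved to $1/\log K$, and no further.

## 4 Conclusion

We determined how far momentum scheduling can replace an increasing batch size in NSHB. No fixed schedule removes the noise floor on general smooth nonconvex losses. A known horizon or a bounded loss allows the rate $1/\log K$, which is optimal.

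The results have several limitations. They concern predetermined schedules and the case $\gamma_k=1$ of QHM. The dimension of the hard instances grows with $K$, so non-convergence in a fixed finite dimension remains open. The noise depends on the position, and, as in (C1), only the mean loss has a controlled smoothness constant.

## Appendix A

### A.1 Lemmas

The hard instance has three parts.

1. One coordinate increases monotonically and serves as a clock (Lemmas 1 and 2).
2. A second group of coordinates carries a rotating gradient of constant norm. Apart from a logarithmic term, maintaining it lowers the loss by only a constant each time the buffer forgets half of its content (Lemma 3).
3. A third group uses the noise to regain that constant (Lemma 4 and Section A.2).

In this subsection, fix infinite schedules with $0<\alpha_k\le1$ and $\sum_k\alpha_k=\infty$. Put $q_k=1-\beta_k$. The weight of the $i$-th gradient in $d_k$ is $\pi_{k,i}=q_i\beta_{i+1}\cdots\beta_k$, and

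$$\sum_{i=l}^k\pi_{k,i}=1-\beta_l\cdots\beta_k.\tag{3}$$

For $h:[0,\infty)\to[0,1]$, define the *clock* by $s_0=0$, $a_{-1}=0$, and

$$a_k=\beta_ka_{k-1}+q_kh(s_k),\qquad s_{k+1}=s_k+\alpha_ka_k.$$

Then $0\le\beta_ka_{k-1}\le a_k\le1$. We say that step $k$ lies in an interval if $s_k$ does. The intervals $[j,j+1)$, $j\in\mathbb N_0$, are called *cells*.

**Lemma 1.** There are a $1$-Lipschitz function $h$ with $h(0)=1$ and a family of disjoint intervals of the form $[j,j+4)$, called *pushes*, with the following properties.

- (a) $\sum_{i\le k:\,s_i\in I}\pi_{k,i}\le a_k$ for every cell $I$ and every $k$.
- (b) $h$ vanishes outside the union of the intervals $[j,j+5)$ for which $[j,j+4)$ is a push.
- (c) Every push contains steps $\kappa\le k$ with $a_k>2\beta_\kappa\cdots\beta_k\,a_{\kappa-1}$.
- (d) $a_k>0$ for all $k\ge0$, and $s_k\to\infty$.

*Proof.* The function $h$ will take values in $\{0,1\}$ at the integers and be linear between them. Start with $j=0$ and $h(0)=1$.

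Suppose that $h$ is defined on $[0,j]$, and let $\kappa$ be the first step with $s_\kappa\ge j$. If there is no such step, extend $h$ as a constant; the proof of (d) will exclude this case. For $k\ge\kappa$, put $\bar a_k=\beta_\kappa\cdots\beta_k\,a_{\kappa-1}$. Every extension of $h$ gives $a_k\ge\bar a_k$.

Let $\tilde h$ be the extension that equals $1$ on $[j+1,\infty)$, and let $(\tilde s_k,\tilde a_k)$ be its clock.

- If $\tilde a_k>2\bar a_k$ for some $k\ge\kappa$ with $\tilde s_k<j+4$, declare $[j,j+4)$ a push. Set $h=\tilde h$ on $[j,j+4]$ and continue from $j+4$.
- Otherwise, say that we *coast at $j$*. Set $h(j+1)=0$ and continue from $j+1$.

The first alternative occurs at $j=0$, because $\bar a_0=0<q_0=\tilde a_0$. Properties (b) and (c) follow from the construction.

For (a), it suffices to consider steps $k$ in $I$. At any other step, the left side is multiplied by $\beta_k$, while $a_k\ge\beta_ka_{k-1}$. Property (a) is immediate if $h=1$ on $I$.

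Now suppose that we coast at $j$, and consider the steps $k\ge\kappa$ with $s_k<j+2$. By induction,

$$\tilde s_k-s_\kappa\le2(s_k-s_\kappa).$$

Indeed, this inequality gives $\tilde s_k<j+4$, hence $\tilde a_k\le2\bar a_k\le2a_k$, and hence the inequality at the next step. For these $k$, we obtain

$$\sum_{i=\kappa}^k\pi_{k,i}\tilde h(\tilde s_i)=\tilde a_k-\bar a_k\le\bar a_k\le a_k.\tag{4}$$

If $h(j)=1$, then $\tilde h(\tilde s_i)=1$ for all $i\ge\kappa$. So (4) proves (a) for both $[j,j+1)$ and $[j+1,j+2)$.

If $h(j)=0$, then $a_i=\bar a_i\le\tilde a_i$ for the steps in $[j,j+1)$. Thus $s_i\ge j+1$ implies $\tilde s_i\ge j+1$, and (4) proves (a) for $[j+1,j+2)$.

These cases cover all cells. A cell on which $h$ falls from $1$ to $0$ is a coast, and a cell starting with $h=0$ follows a coast.

Finally, (a) gives $a_k\ge\pi_{k,k}=q_k>0$. If all steps lay in $[0,j)$, then (3) and (a) would give $q_0\le ja_k$ for all $k$. Since $\sum_k\alpha_k=\infty$, this is impossible. ∎

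Fix this clock. We divide the steps into *stages* $W_m=[k_m:k_{m+1}-1]$, starting from $k_0=0$:

- $l_m$ is the first index $l\ge k_m$ with $\beta_{k_m}\cdots\beta_l\le1/2$.
- $k_{m+1}$ is the first index for which $\sum_{i=l_m}^{k_{m+1}-1}\alpha_i\ge1$.

We call $[l_m:k_{m+1}-1]$ the *tail* of the stage, and we put $S_m=s_{k_m}$. If $l_m$ does not exist, then $W_m$ is infinite and is the last stage. In that case, set $l_m=k_{m+1}=S_{m+1}=\infty$.

**Lemma 2.** (a) $S_{m+1}-S_m\ge1/4$ for every stage.

(b) Let $k\in W_m$, and let $W_{m'}$ be a stage with $m'\ge m$. At most $\log_2(1/a_k)+6(m'-m+1)$ pushes contain a step $i$ with $k\le i<k_{m'+1}$.

*Proof.* (a) If $S_{m+1}-S_m<1$, the stage lies in at most two cells. By (3) and Lemma 1(a), each tail step satisfies $1/2\le2a_k$. The learning rates in the tail sum to at least one, which proves (a).

(b) Consider a finite stage $W_m$, and write $a^*=a_{k_{m+1}-1}$. The first and last tail steps have clock distance less than one, so the tail lies in at most two cells. For $l_m-1\le l<k_{m+1}$, put $\Pi=\prod_{l<i<k_{m+1}}\beta_i$. We have $\Pi a_l\le a^*$, and (3) and Lemma 1(a) give $1-\Pi\le2a^*$. Hence

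$$a_l\le\Pi a_l+(1-\Pi)\le3a^*.\tag{5}$$

Now take $l\ge0$ with $k_m-1\le l<k_{m+1}$. Let $N$ count the pushes all of whose steps $i$ satisfy $l<i<l_m$. If $l<l_m$, Lemma 1(c) gives

$$a_{l_m-1}\ge2^Na_l\prod_{l<i<l_m}\beta_i\ge2^{N-1}a_l.$$

If $l\ge l_m$, then $N=0$. In both cases, (5) yields $2^Na_l\le6a^*$. For an infinite stage, the same doubling argument and $a_i\le1$ give this inequality with $a^*=1$.

At most three further pushes contain a step $i$ with $l\le i<k_{m+1}$: one containing $l$, and two meeting the tail. The total is therefore at most $\log_2(a^*/a_l)+6$.

Apply this bound with $l=k$ in the first stage. In each later stage, apply it with $l$ equal to the last step of the preceding stage. The logarithms telescope, and the final $a^*$ is at most one. ∎

**Lemma 3.** There are functions $P:\mathbb R\to\mathbb R$ and $F:\mathbb R\times\ell^2(\mathbb Z)\to\mathbb R$, both zero at the origin, and an absolute constant $H\ge1$ with the following properties.

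- (a) $\nabla F$ is bounded by $C$ and is $C$-Lipschitz. Moreover, $|F(s,z)+P(s)|\le C$, $|P'|\le C$, and $|P(s)|\le1$ for $s\le0$.
- (b) Run Algorithm 1 on $F$ from the origin with exact gradients. Its $k$-th iterate has first coordinate $s_k$, and $\|\nabla F\|\ge1$ there.
- (c) If $k\in W_m$, $m'\ge m$, and $s$ is a real number with $s_k\le s\le S_{m'+1}$, then
$$|P(s)-P(s_k)|\le H\big(\log(1/a_k)+m'-m+1\big).$$

*Proof.* Define a curve $u:\mathbb R\to\ell^2(\mathbb Z)$ by

$$u_j(s)=\sin^3\frac{\pi(s-j)}4\quad\text{for }s\in[j,j+4],\qquad u_j(s)=0\quad\text{otherwise}.$$

Each $u_j$ has a Lipschitz second derivative, and $|u_j|,|u_j'|\le1$. At most four coordinates are nonzero at any $s$.

The functions $\sin^6\theta$ and $\sin^4\theta\cos^2\theta$ are trigonometric polynomials of degree three in $2\theta$. Their sums over four angles spaced by $\pi/4$ are therefore constant. Evaluating at $s=0$ gives

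$$\|u\|^2=\frac54,\qquad\|u'\|^2=\frac{9\pi^2}{64}>1,\qquad\text{and hence}\qquad\langle u,u'\rangle=0.\tag{6}$$

Set $v_{-1}=0$ and $v_k=\beta_kv_{k-1}+q_ku'(s_k)$. Let $Z$ be the continuous curve on $[0,\infty)$ with $Z(0)=0$ and $Z'=v_k/a_k$ on $[s_k,s_{k+1})$. Thus $Z(s_{k+1})=Z(s_k)+\alpha_kv_k$.

Since $u_j'$ vanishes outside four cells, Lemma 1(a) gives $|Z_j'|\le4$. Also, $Z_j=0$ on $[0,\max\{j,0\}]$. Hence $|Z_j(s)|\le16$ for $0\le s\le j+4$.

Fix a $C^2$ function $\chi$ that is the identity on $[-17,17]$ and for which $\chi,\chi',\chi''$ are bounded. Define

$$P(s)=\int_0^s\big(h(t)-\langle u''(t),Z(t)\rangle\big)\,dt\quad(s\ge0),\qquad P(s)=\sin s\quad(s<0),$$

$$F(s,z)=-P(s)-\sum_{j\in\mathbb Z}u_j'(s)\chi(z_j).$$

The bounds on $Z_j$ and $Z_j'$, together with $h(0)=1$, show that $P'$ is bounded and Lipschitz with absolute constants. This proves (a).

Differentiation gives $\nabla F(s,Z(s))=-(h(s),u'(s))$ for $s\ge0$. By induction, the iterates are $(s_k,Z(s_k))$ and the buffers are $-(a_k,v_k)$. Together with (6), this proves (b).

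For (c), put $Q=\langle u,Z'\rangle-\langle u',Z\rangle$, so that $|Q|\le16+64=80$. Between consecutive points $s_k$ we have $Z''=0$, and therefore

$$P'=h+Q'.$$

If $h(s_k)=0$, then $a_k=\beta_ka_{k-1}$, so the jump of $Z'$ at $s_k$ is $q_ku'(s_k)/a_k$. By (6), this jump is orthogonal to $u(s_k)$, and $Q$ is continuous at $s_k$. It follows that $P$ changes by at most $160$ over any interval on which $h=0$, however long that interval is.

By Lemma 1(b) and $|P'|\le C$, the change of $P$ over an interval meeting $N$ pushes is thus at most $C(N+1)$. Clock increments are at most one, so all but at most one of the pushes meeting $[s_k,s]$ are counted in Lemma 2(b). This proves (c). ∎

The last lemma is a Hardy-type inequality. It measures how far the noise of one stage can climb. For a finite stage $W_m$ and $k\in W_m$, define

$$t_k=\sum_{i=k}^{k_{m+1}-1}\alpha_i,\qquad w_k=\sum_{i=k}^{k_{m+1}-1}\alpha_i\pi_{i,k},\qquad M_k=\sum_{i=k}^{k_{m+1}-1}w_i.$$

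Here $w_k>0$ is the total weight with which the $k$-th gradient has been applied by the end of the stage.

**Lemma 4.** Every finite stage satisfies

$$\Gamma:=\sum_{k\in W_m}\frac{w_k^2}{\alpha_k(1+M_k)}\ge\frac1{80}.$$

*Proof.* All sums are within the stage. We may assume that $\Gamma\le1/6$. By (3), $t_k-M_k=\sum_{i\ge k}\alpha_i\beta_k\cdots\beta_i$, so

$$w_k\ge q_k(t_k-M_k).$$

Since $M_i$ is nonincreasing, the Cauchy–Schwarz inequality gives $M_k^2\le\Gamma t_k(1+M_k)$.

For $k\le l_m$ we have $t_k\ge1$, and this forces $M_k\le t_k/2$. Otherwise $1+M_k<3M_k$, which would give $M_k<3\Gamma t_k\le t_k/2$. Hence $w_k\ge q_k(1+t_k)/4$ for $k\le l_m$, and

$$X:=\sum_k\frac{w_k}{1+t_k}\ge\frac14\sum_{k=k_m}^{l_m}q_k\ge\frac14(1-\beta_{k_m}\cdots\beta_{l_m})\ge\frac18.$$

Next, telescoping and $\alpha_i\le1$ give

$$\sum_{k\le i}\frac{\alpha_k}{(1+t_k)^2}\le\sum_{k\le i}\left(\frac1{1+t_k-\alpha_k}-\frac1{1+t_k}\right)\le\frac1{1+t_i-\alpha_i}\le\min\left\{1,\frac2{1+t_i}\right\}.$$

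Applying the Cauchy–Schwarz inequality again and expanding $M_k=\sum_{i\ge k}w_i$, we obtain

$$X^2\le\Gamma\sum_k\frac{\alpha_k(1+M_k)}{(1+t_k)^2}\le\Gamma(1+2X).$$

Therefore $\Gamma\ge X^2/(1+2X)\ge1/80$. ∎

### A.2 Proof of Theorem 1

For part (i), replace the schedules at all steps $k\ge K$ by $\alpha_k=\alpha_0$, $b_k=b_0$, and $\beta_k=0$. In both parts we then have infinite schedules with $\rho=\inf_k\alpha_k/b_k>0$.

We first assume that $\alpha_k\le1$, and we rescale in Step 5. The lemmas apply because $\alpha_k\ge\rho$. Put

$$n=2\sup_kb_k<\infty,\qquad\nu^2=1280H/\rho\ge1.$$

The variable is $x=(s,z,y)$, where $y=(y^{(k)})_{k\ge0}$ is a square-summable sequence of blocks $y^{(k)}\in\mathbb R^n$. The initial point is the origin.

**Step 1: The mean loss.** Fix a $C^2$ function $\phi$ with $\phi=0$ on $(-\infty,0]$, $\phi=1$ on $[1,\infty)$, and $0\le\phi'\le2$. For each finite stage, let $H_m\in[-H,H]$ be a height to be chosen in Step 4. Define

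$$\ell_k=\frac{\nu w_k}{\sqrt{8b_k}},\qquad R_m(y)=\theta_m\sum_{k\in W_m}\frac{\ell_k^2}{1+M_k}\,\phi\!\left(\frac{\|y^{(k)}\|}{\ell_k}\right),$$

where $\theta_m$ is determined by $\theta_m\sum_{k\in W_m}\ell_k^2/(1+M_k)=H_m$.

By Lemma 4, the last sum is at least $\nu^2\rho/640=2H$, so $|\theta_m|\le1/2$. Consequently,

$$\|\nabla_{y^{(k)}}R_m\|\le\frac{2|\theta_m|\ell_k}{1+M_k}\le\frac{\ell_k}{1+M_k},\qquad\|\nabla R_m\|^2\le2H.\tag{7}$$

The summands of $R_m$ act on different blocks, so $\nabla R_m$ is $C$-Lipschitz. Set

$$U_m(s,y)=\phi(s-S_m+1)R_m(y)+\phi(s-S_{m+1})\big(H_m-R_m(y)\big),$$

$$f(s,z,y)=F(s,z)+\sum_{m:\ W_m\text{ finite}}U_m(s,y).$$

The function $U_m$ lies between $0$ and $H_m$. It equals $0$ for $s\le S_m-1$ and $H_m$ for $s\ge S_{m+1}+1$. By Lemma 2(a), at most eleven of the $U_m$ are nonconstant near any given $s$. Hence there is an absolute constant $C_0\ge2$ such that $\nabla f$ is bounded by $C_0$ and is $C_0$-Lipschitz. Also, $f(0)=0$.

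**Step 2: The individual losses.** The points $s_k$ are distinct and tend to infinity. Choose smooth functions $\omega_k:\mathbb R\to[0,1]$ with disjoint supports, such that $\omega_k=1$ near $s_k$ and $\omega_k=0$ outside $[s_k-1,s_k+1]$. Choose $\delta_k>0$ with $\delta_k\sup|\omega_k'|\le1$. For $i\in[n]$, define

$$\psi_i(x)=\sum_k\omega_k(s)\,\delta_k\sin\big(y_i^{(k)}/\delta_k\big),\qquad f_i=f+\nu\Big(\psi_i-\frac1n\sum_{j=1}^n\psi_j\Big).$$

The mean of the $f_i$ is $f$. Since $\|\nabla\psi_i\|^2\le2$, we have $\|\nabla f_i\|\le C\nu$ everywhere.

Consider a point with $s=s_k$ and $y^{(k)}=0$. There, the noise $\zeta_k=\nabla f_{B_k}-\nabla f$ is supported on block $k$. It equals $\nu(p-\mathbf 1/n)$, where $p$ is the empirical distribution of the sampled indices. Since $p$ has at most $b_k$ nonzero entries, every mini-batch satisfies

$$\|\zeta_k\|^2=\nu^2\Big(\|p\|^2-\frac1n\Big)\ge\nu^2\Big(\frac1{b_k}-\frac1n\Big)\ge\frac{\nu^2}{2b_k}.\tag{8}$$

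**Step 3: The trajectory.** We prove the following statements by induction on the steps, for every realization.

1. The $(s,z)$ coordinates follow the noiseless trajectory of Lemma 3(b).
2. Block $k$ and its buffer are zero until update $k$ is performed.
3. If $k$ belongs to a finite stage $W_m$, then $\|y^{(k)}\|\ge\ell_k$ at all iterates from $x_{k_{m+1}}$ on.

Assume that these statements hold up to the current iterate. Before stage $m$, we have $R_m=0$ and $\nabla R_m=0$. After stage $m$, we have $R_m=H_m$ and $\nabla R_m=0$. In both cases, $\nabla U_m=0$. During stage $m$, we have $\partial_sU_m=0$ and $\nabla_yU_m=\nabla R_m$.

Thus neither the $U_m$ nor the noise affects $(s,z)$, which preserves statement 1. Statement 2 is preserved because $\phi'(0)=0$ and each noise vector acts only on its own block.

At the end of stage $m$, block $k\in W_m$ equals $-w_k\zeta_k$ plus a combination of gradients of $R_m$ with total weight at most $M_k$. By (7) and (8), its norm is at least

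$$2\ell_k-\frac{M_k\ell_k}{1+M_k}\ge\ell_k.$$

When the block first reaches norm at least $\ell_k$, its latest displacement has a nonnegative inner product with its new position. The gradient in that block vanishes there. Each later displacement is therefore a nonnegative multiple of that displacement, and the norm never decreases again. This proves statement 3.

By statement 1 and Lemma 3(b), $\|\nabla f(x_k)\|\ge1$ for every $k$.

**Step 4: The range of the loss.** For $s\le0$ we have $|f|\le C$, so consider $s\ge0$.

*Part (ii).* Take $H_m=H$ for every finite stage, and let $s\in[S_m,S_{m+1})$. Lemma 3(c), with $k=0$ and $a_0=q_0$, gives

$$P(s)\le H\big(\log(1/q_0)+m+1\big).$$

All $U_j$ are nonnegative. By Lemma 2(a), $U_j=H$ for $j\le m-5$, so $\sum_jU_j\ge H(m-4)$. Therefore

$$f(0)-\inf f\le C\log\big(2/(1-\beta_0)\big).\tag{9}$$

*Part (i).* Put $T=\sum_{k<K}\alpha_k$. Since $\beta_k=0$ for $k\ge K$, every stage is finite and its learning rates sum to at most $T+2$. By Lemma 2(a), each stage $W_m$ contains a step with $a_k\ge1/(4T+8)$. The first such step satisfies $s_k\le S_m+1/4$. Lemma 3 then gives, with $D=C\log(2+T)$,

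$$|P(s)-P(S_m)|\le D+H(m'-m+1)\qquad\text{for }m'\ge m,\quad S_m\le s\le S_{m'+1}.\tag{10}$$

Write $E_m=P(S_m)-\sum_{j<m}H_j$, so that $E_0=0$. Choose $H_m$ recursively as the projection of $E_m+P(S_{m+1})-P(S_m)$ onto $[-H,H]$. With this choice, $E_{m+1}>0$ implies $H_m=H$.

Suppose that $E_{m'}>0$, and let $m<m'$ be the last earlier index with $E_m\le0$. By (10),

$$E_{m'}\le P(S_{m'})-P(S_m)-H(m'-m)\le D.$$

The case $E_{m'}<0$ is symmetric, so $|E_m|\le D$ for all $m$.

For $s\in[S_m,S_{m+1})$, we have $|\sum_jU_j-\sum_{j<m}H_j|\le CH$. Combining this with (10) gives $|f|\le2D+C$. Hence

$$\sup f-\inf f\le C\log(2+T).\tag{11}$$

**Step 5: Rescaling.** For the given learning rates $\alpha_k\le2/L$, put $\lambda=L/C_0$. Apply Steps 1–4 to the learning rates $\lambda\alpha_k\le1$, and call the resulting losses $\hat f_i$. Now $\nu^2=1280H/(\lambda\rho)$, where $\rho$ refers to the given schedules. Define

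$$f_i(x)=\frac{\epsilon^2}{\lambda}\hat f_i\Big(\frac{\lambda x}{\epsilon}\Big).$$

The points $\lambda x_k/\epsilon$ follow the trajectory of Step 3. Thus $f$ is $L$-smooth, $\|\nabla f(x_k)\|\ge\epsilon$, and

$$\|\nabla f_i\|^2\le C\epsilon^2/(L\rho).$$

The bounds (9) and (11) are multiplied by $C_0\epsilon^2/L$, and $T\le L\sum_{k<K}\alpha_k$.

Take $\epsilon^2$ to be the claimed lower bound. For a sufficiently small absolute constant $c$, we get $\|\nabla f_i\|\le\sigma$, and the gap in (ii) or the range in (i) is at most $\Delta$. The gradient bound implies (C2) and Assumption 1.

Finally, the first $K$ iterates, and all individual gradients at them, are supported on a fixed finite set of coordinates. Restricting the losses to these coordinates preserves those iterates and all the bounds. This gives the finite-dimensional statements in both parts. ∎

### A.3 Proof of Corollary 1

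If (c) holds, take $\beta_k\equiv0$. After division by $\sum_{k<K}\alpha_k$, the right side of (1) tends to zero. This proves (a). Since $\sum_k\alpha_k=\infty$, it also gives $\liminf_k\mathbb E\|\nabla f(x_k)\|^2=0$, which proves (b).

If (c) fails, monotonicity gives $\inf_k\alpha_k/b_k>0$. Theorem 1(ii) then rules out both (a) and (b). ∎

### A.4 Proof of Theorem 2

We use the iterate-averaging form of momentum (Defazio, 2020; Sebbouh et al., 2021). Decreasing the momentum toward the end of training was proposed, with a different schedule, by Chen et al. (2019).

Write $g_k=\nabla f_{B_k}(x_k)$ and $q_k=1-\beta_k$. Let $\mathbb E_k$ denote expectation conditional on the samples before step $k$.

**(i)** For use in part (ii), we allow a random initial point and buffer. Put $r_k=K-1-k+\tau$. Define $p_{K-1}=\tau$ and $p_{k-1}=1+\beta_kp_k$ for $k=K-1,\dots,0$.

Backward induction gives $p_k\le r_k$. Hence $q_kp_k\le1/4$ and $p_{k-1}\ge p_k+3/4$, so that $p_k\ge\max\{1,3r_k/4\}$. Therefore $\eta_k:=\alpha q_kp_k=p_k/(4Lr_k^2)$ satisfies

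$$\frac3{16Lr_k}\le\eta_k\le\frac1{4Lr_k}\le\frac1{4Lp_k}\le\frac1{4L}.\tag{12}$$

Let $e_k=\alpha(p_{k-1}-1)d_{k-1}$ and $\bar x_k=x_k-e_k$. The update rule gives $\alpha p_kd_k=e_k+\eta_kg_k$, and thus

$$\bar x_{k+1}=\bar x_k-\eta_kg_k,\qquad e_{k+1}=(1-1/p_k)(e_k+\eta_kg_k).$$

Smoothness gives $2\langle\nabla f(\bar x_k),\nabla f(x_k)\rangle\ge\|\nabla f(x_k)\|^2-L^2\|e_k\|^2$. The descent lemma and Young's inequality now yield, respectively,

$$\mathbb E_kf(\bar x_{k+1})\le f(\bar x_k)-\frac{\eta_k}2\|\nabla f(x_k)\|^2+\frac{\eta_kL^2}2\|e_k\|^2+\frac{L\eta_k^2}2\Big(\|\nabla f(x_k)\|^2+\frac{\sigma^2}b\Big),$$

$$\mathbb E_k\|e_{k+1}\|^2\le\Big(1-\frac1{p_k}\Big)\|e_k\|^2+p_k\eta_k^2\|\nabla f(x_k)\|^2+\frac{\eta_k^2\sigma^2}b.$$

Set $V_k=\mathbb E[f(\bar x_k)-f_\star+\frac L8\|e_k\|^2]\ge0$. Using (12) and $\frac12-\frac18-\frac1{32}\ge\frac13$, we obtain

$$V_{k+1}\le V_k-\frac{\eta_k}3\mathbb E\|\nabla f(x_k)\|^2+\frac{5L\eta_k^2\sigma^2}{8b}.$$

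We have $\sum_{k<K}r_k^{-1}\ge\log(1+K/\tau)$ and $\sum_{k<K}r_k^{-2}\le2/\tau$. Summing over $k$ therefore gives

$$\min_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le\frac{L(16V_0+2\alpha\sigma^2/b)}{\log(1+\alpha LK)}.\tag{13}$$

For $d_{-1}=0$ we have $V_0\le\Delta$, which proves (i).

**(ii)** Put $A=\Delta+\alpha\sigma^2/b$. Smoothness and boundedness give $\|\nabla f\|^2\le2L\Delta$ everywhere. By convexity of the squared norm, $\mathbb E\|d_k\|^2\le2L\Delta+\sigma^2/b$ for all $k$.

Consider the holding phase of cycle $m$, with $\beta=\beta^{(m)}$ and $q=1-\beta$. Define

$$Y_k=\mathbb E\Big[f(x_k)-f_\star+\frac{\alpha\beta}{2q}\|d_{k-1}\|^2\Big].$$

At the start of the phase, $Y_k\le A+A/q$. The conditional mean $\bar d_k=\mathbb E_kd_k=\beta d_{k-1}+q\nabla f(x_k)$ satisfies

$$q\langle\nabla f(x_k),\bar d_k\rangle\ge\Big(q+\frac\beta2\Big)\|\bar d_k\|^2-\frac\beta2\|d_{k-1}\|^2,\qquad\|\bar d_k\|^2\ge\mathbb E_k\|d_k\|^2-\frac{q^2\sigma^2}b.$$

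Substituting these inequalities into the descent lemma and using $\alpha L\le1$ gives

$$Y_{k+1}\le Y_k-\frac\alpha2\mathbb E\|d_k\|^2+\frac{q\alpha\sigma^2}b.$$

Since $f-f_\star\le\Delta$, we also have $\frac\alpha2\mathbb E\|d_k\|^2\ge q(Y_{k+1}-\Delta)$. Hence

$$(1+q)(Y_{k+1}-A)\le Y_k-A.$$

Bernoulli's inequality gives $(1+q)^{\lceil q^{-2}\rceil}\ge1/q$. At the end of the holding phase we therefore have $Y_k\le2A$, and the buffer $d$ satisfies $\mathbb E\|d\|^2\le4qA/(\alpha\beta)$.

Apply (13) to the remaining $2^m$ steps of the cycle. Here $e_0=\alpha\beta p_0d$, $p_0\le r_0$, and $q=1/(4\alpha Lr_0^2)$. Thus $\frac L8\mathbb E\|e_0\|^2\le A/8$ and $V_0\le\Delta+A/8$, which gives the stated bound.

For fixed $\alpha L$, cycle $m$ ends within $\mathcal O(16^m)$ steps. The rate $\mathcal O(1/\log K)$ and the statement on the limit inferior follow. ∎

### A.5 Proof of Corollary 2

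For the upper bound, take $b_k=b$ and use the better of (1) and Theorem 2(i), recalling that $\alpha\sigma^2/b\le\Delta$.

For the lower bound, Theorem 1(i) and $\alpha LK\ge1$ give

$$\mathcal E_K\ge\frac c2\min\left\{\frac{\alpha L\sigma^2}b,\ \frac{L\Delta}{\log(1+\alpha LK)}\right\}.\tag{14}$$

Next, take $x_0=0$ and the noiseless one-dimensional loss

$$f(x)=-\frac\Delta2\sin\frac{2\epsilon x}\Delta,\qquad\epsilon^2=\frac\Delta{2\alpha K}.$$

Its range has length $\Delta$, and it satisfies $|f''|\le1/(\alpha K)\le L$ and $|f'|\le\epsilon\le G$. For every momentum schedule, $|d_k|\le\epsilon$. Hence $|2\epsilon x_k/\Delta|\le1$ and $|f'(x_k)|\ge\epsilon/2$ for $k<K$. It follows that $\mathcal E_K\ge\Delta/(8\alpha K)$.

Averaging this bound with (14) proves the corollary. ∎
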